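# High-Dimensional Sparse Linear Contextual Bandits without Arm Optimality: Minimax Regret under Light and Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Polylogarithmic regret bounds for sparse linear contextual bandits rely on well-conditioned contexts, a margin condition, and an assumption that exploitation itself produces informative data. With one parameter per arm, the last requirement is *arm optimality*: every arm is clearly best on a well-conditioned set of contexts, or clearly suboptimal everywhere. One marginally useful arm is enough to violate it.

We determine the minimax regret in high dimensions when this assumption is removed. With sparsity $s$, horizon $T$, finite noise variance and the standard margin condition, it is $s^{3/5}T^{2/5}$ up to logarithmic factors. With $(1+\delta)$-th moments and margin exponent $\alpha$, the exponent of $T$ is
$$\max\Big\{\frac{1}{1+\delta+\alpha\delta},\ \frac{1+\delta}{1+3\delta+\alpha\delta}\Big\},$$
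which has a phase transition at $\delta=1/(1+\alpha)$. Both statements follow from a formula for arbitrary margin profiles.

One algorithm attains these rates without knowing the margin profile or the conditioning. It also achieves fast rates whenever arm optimality happens to hold. Its running time is exponential in $s$. A second, polynomial-time algorithm improves the explore-then-commit exponent for every $\alpha$ and $\delta$. For finite variance, the improvement is from $2/3$ to $3/5$ without a margin condition, and from $1/2$ to $4/9$ with the standard one.

## 1 Introduction

Personalized decisions are often based on many covariates, few of which matter. The sparse linear contextual bandit models this situation, and its best-known guarantee is regret polylogarithmic in both the horizon $T$ and the dimension $d$. Bastani and Bayati (2020) proved such a bound, building on Goldenshluger and Zeevi (2013). Kang and Kim (2023) introduced Huber regression into the low-dimensional model. Vu (2025), the starting point of this paper, asks what survives when the parameters are sparse and the rewards are heavy-tailed. That paper develops deviation inequalities for the Huber-Lasso, but stops short of a regret theorem.

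This line of work assumes *arm optimality*. The assumption is restrictive even for contexts uniform on a cube. Consider three arms with mean rewards $x_1$, $-x_1$ and $\epsilon x_2$. The margin condition holds uniformly in $\epsilon$, but the third arm is optimal only on a thin slab, so the constants in the assumption degenerate as $\epsilon\to0$. Analyses with a shared parameter use substitutes, such as context diversity (Oh, Iyengar and Zeevi, 2021; Li, Yang and Narisetty, 2021) or compatibility on the optimal arm (Lee, Hwang and Oh, 2025).

Less is known when only the context distribution is well conditioned. For light tails, explore-then-commit has regret of order $T^{2/3}$ (Hao, Lattimore and Wang, 2020), which becomes $T^{1/2}$ under the standard margin condition. With few arms, an inefficient regression oracle also gives $T^{1/2}$ (Foster and Rakhlin, 2020). The $T^{1/2}$ bound of Kim and Paik (2019) rests on controlling the variance of an inverse-propensity reward, and at a fixed noise level that variance grows as exploration becomes rare. Results for heavy-tailed linear bandits, such as Tajdini, Scarlett and Jamieson (2025), are polynomial in $d$.

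We find the minimax rate in this setting, for light and heavy tails. We use two algorithms:

(i) the **Layered Huber Bandit**, which is minimax optimal; and

(ii) the **Localized Huber Bandit**, which runs in polynomial time.

Write $q=(1+\delta)/\delta$ and
$$\zeta=\min\Big\{\frac{(1+\alpha)(q+2)}{q+1},\ 2+\alpha-\frac{q}{q+2}\Big\}>1+\alpha. \tag{1.1}$$
The table lists exponents $\theta$ in regret bounds of the form $s(T/s)^\theta$.

| | general | $\delta=1,\alpha=0$ | $\delta=1,\alpha=1$ |
|---|---|---|---|
| Explore-then-commit | $\frac{q}{q+1+\alpha}$ | $2/3$ | $1/2$ |
| Polynomial time (Theorem 3.5) | $\frac{q}{q+\zeta}$ | $3/5$ | $4/9$ |
| **Minimax** (Corollary 3.3) | $\max\{\frac{q-1}{q+\alpha},\frac{q}{q+\alpha+2}\}$ | $1/2$ | $\mathbf{2/5}$ |
| With arm optimality (Theorem 3.4) | $(1-\frac{1+\alpha}{q})_+$ | $1/2$ | $0$ |

Several ingredients have precedents. Elimination across accuracy levels comes from Auer (2002), and random checking of a mistake-bounded predictor from Helmbold, Littlestone and Long (2000). We use defensive forecasting (Vovk, Takemura and Shafer, 2005), Huber thresholds adapted to the moment order (Sun, Zhou and Fan, 2020), and confidence sets built from online predictions (Abbasi-Yadkori, Pál and Szepesvári, 2012). The lower bound combines costly informative observations, as in Hao, Lattimore and Wang (2020), with many disjoint suspect regions, as in Foster, Rakhlin, Simchi-Levi and Xu (2021).

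**Contributions and Organization.**

(a) **Minimax regret without arm optimality.** We give upper and lower bounds for every margin profile. They match in the horizon and the conditioning, up to logarithms. They also match in the sparsity for a class of profiles that includes all $\alpha\le1$.

(b) **Adaptation.** The optimal algorithm needs no margin, gap or eigenvalue parameter. Under arm optimality it has polylogarithmic regret whenever $\alpha\delta\ge1$.

(c) **Efficient learning beyond explore-then-commit.** A polynomial-time algorithm obtains a strictly smaller exponent for all $\alpha$ and $\delta$.

Section 2 gives the model, two prediction inequalities and the algorithms. Section 3 states the regret bounds. Appendix A contains auxiliary lemmas, and Appendix B proves the main results.

## 2 Problem Formulation

### 2.1 Model, margin profiles and arm optimality

There are $K\ge2$ arms with unknown parameters $\beta_a\in\mathbb R^d$. In round $t\in[T]$, a context $X_t\sim\mathcal P_X$ is drawn independently of the past. The decision maker observes it, pulls an arm $a_t$, and receives $Y_t=X_t^{\mathrm T}\beta_{a_t}+\varepsilon_t$. The regret is
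$$R_T=\sum_{t=1}^T\Big(\max_aX_t^{\mathrm T}\beta_a-X_t^{\mathrm T}\beta_{a_t}\Big).$$

**Assumption 2.1** (Parameters and contexts). We have $\|\beta_a\|_0\le s\le\min(d,T)$, $\|\beta_a\|_2\le1$ and $\|X\|_\infty\le1$. For some $\gamma\in[1/T,1/4]$ and $\kappa\ge4$, every unit vector $v$ satisfies
$$\mathbb E(X^{\mathrm T}v)^2\ge\gamma,\qquad \mathbb P(|X^{\mathrm T}v|>u)\le2e^{-u/\kappa}\quad(u>0).$$

**Assumption 2.2** (Heavy-tailed reward). Given the past, $X_t$ and $a_t$, the noise has mean zero and satisfies $\mathbb E|\varepsilon_t|^{1+\delta}\le1$, where $\delta\in(0,1]$. Its law may depend on the context.

Let $\Delta(x)$ be the difference between the two largest of the $K$ values $x^{\mathrm T}\beta_a$, so that $\Delta(x)=0$ at a tie. A *margin profile* is a nondecreasing function $F:(0,\infty)\to[0,1]$, normalized by $F(1/16)=1$.

**Assumption 2.3** (Margin). $\mathbb P\{\Delta(X)\le u\}\le F(u)$ for all $u>0$.

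The margin condition with exponent $\alpha\ge0$ corresponds to $F_\alpha(u)=\min\{1,(16u)^\alpha\}$. The standard case is $\alpha=1$, and $\alpha=0$ imposes nothing.

**Definition 2.1** (Arm optimality). For $h\in(0,1]$, let $U_a$ be the set of contexts on which arm $a$ leads every other arm by more than $h$. Arm optimality holds if each arm $a$ either trails the best arm by more than $h$ almost surely, or satisfies $\mathbb E[XX^{\mathrm T}\mathbb 1(X\in U_a)]\succeq\gamma I$.

Assumptions 2.3 and 2.4 of Vu (2025) imply this condition, with $\gamma$ equal to the product of the probability and eigenvalue constants there. We use it only in Theorem 3.4.

Throughout, put
$$z=10\log(\kappa dKT),\qquad \lambda=\kappa z,\qquad J=\lceil\log_2T\rceil,\qquad g_j=2^{-j}.$$
We write $A\lesssim B$ if $A\le Cz^CB$. Unless stated otherwise, constants depend only on $\delta$, $\kappa$ and $\alpha$.

### 2.2 Prediction inequalities for Huber-type learners with adaptively collected data

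Consider observations $Y_t=X_t^{\mathrm T}\beta+\varepsilon_t$, with $\|X_t\|_\infty\le1$ and noise as in Assumption 2.2. Let $\psi_\tau(u)=\operatorname{sign}(u)\min(|u|,\tau)$ be the Huber score.

Let $\mathcal N$ consist of the $s$-sparse vectors in $[-1,1]^d$ whose entries are multiples of $g_J/(4s)$. Then $\log|\mathcal N|\le sz$. Every $s$-sparse $\beta$ in the unit ball has an approximation $\beta^\circ\in\mathcal N$ with $\|\beta^\circ-\beta\|_1\le g_J/4$.

For $0\le j\le J$, the *level-$j$ forecaster* is defined as follows. Set $g=g_j$, $\tau=2(8/g)^{1/\delta}$ and
$$\phi(u)=\operatorname{sign}(u)\min\{1,(4|u|/g-2)_+\}.$$
Give each $v\in\mathcal N$ an initial weight $w(v)=1$. On seeing $X_t$, predict the smallest $f_t$ such that
$$\sum_{v\in\mathcal N}w(v)\,\phi(X_t^{\mathrm T}v-f_t)=0. \tag{2.1}$$
Such a root exists by continuity. On seeing $Y_t$, update
$$w(v)\leftarrow w(v)\Big\{1+\frac{\phi(X_t^{\mathrm T}v-f_t)\,\psi_\tau(Y_t-f_t)}{40\tau}\Big\}.$$

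**Proposition 2.1.** Let $\beta$ be $s$-sparse with $\|\beta\|_2\le1$, and let the features be chosen adaptively in any way. With probability at least $1-e^{-z}$,
$$\#\{t:|f_t-X_t^{\mathrm T}\beta|>g_j\}\le B_j:=640\cdot8^{1/\delta}\,sz\,g_j^{-q}.$$

No eigenvalue condition is needed. The next result is a weaker but efficient substitute.

**Proposition 2.2.** Suppose the features are i.i.d., each independent of the past, and $\|\beta-w_0\|_1\le\Lambda$ for a known $w_0$. Let $b\in(0,1]$. From $n\ge\Lambda^2zb^{-q-2}$ observations, one can compute in polynomial time an estimator $\widehat\beta$ with
$$\mathbb E\min\{|X^{\mathrm T}(\widehat\beta-\beta)|,1\}^2\le C_0b^2.$$
Here $X$ is a fresh feature vector and $C_0\ge1$ is an absolute constant.

### 2.3 Layered and Localized Huber bandit algorithms

In the first algorithm, each arm $a$ has forecasters at levels $0,\dots,J$, all trained on every pull of $a$. Write $f_{t,a,j}$ for their predictions at $X_t$. Let $\mathcal C_a$ be the set of $v\in\mathcal N$ such that, for every $j$,
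$$\#\{\text{past rounds }t\text{ with }a_t=a:\ |X_t^{\mathrm T}v-f_{t,a,j}|>2g_j\}\le B_j.$$
This set shrinks over time. Arm $a$ is *certified at level $j$* if $\mathcal C_a$ is nonempty and has Euclidean diameter at most $g_j/(2\lambda)$.

Let $\widehat\beta_a$ be the first element of $\mathcal C_a$ in a fixed order, or zero if $\mathcal C_a$ is empty. Put $\widehat\mu_{a,j}=X_t^{\mathrm T}\widehat\beta_a$ if $a$ is certified at level $j$, and $\widehat\mu_{a,j}=f_{t,a,j}$ otherwise.

---

**Algorithm 1** Layered Huber Bandit

Input: $s,\delta,\kappa,T$. Set $Q_j=6K^2B_j$, $N_j=0$ and $W=0$. In each round:

1. If fewer than $\lfloor W\rfloor$ *forced* rounds have been played, this round is forced. Pull the next arm in cyclic order and go to step 4.
2. Set $\mathcal D_0=[K]$. For $j=0,\dots,J$:
   - Level $j$ is *active* if $|\mathcal D_j|\ge2$ and some arm in $\mathcal D_j$ is not certified at level $j$.
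   - If it is active, increase $N_j$ by one. Then, with probability $\min\{1,\sqrt{Q_j/N_j}\}$, *explore*: pull a uniformly random arm in $\mathcal D_j$, add $g_j$ to $W$, and go to step 4.
   - Set $\mathcal D_{j+1}=\{a\in\mathcal D_j:\widehat\mu_{a,j}\ge\max_{a'\in\mathcal D_j}\widehat\mu_{a',j}-2g_j\}$.
3. Pull any arm in $\mathcal D_{J+1}$.
4. Update the forecasters and the set $\mathcal C_a$ of the pulled arm.

---

The counter $W$ keeps the cost of forced sampling comparable to the cost of exploring near ties. This removes the need for a sampling schedule.

The second algorithm uses forced samples only to place each parameter in a small ball. It then fits new predictors on the contexts that remain undecided. Set
$$\rho=(s/T)^{1/(q+\zeta)},\qquad u_j=2^{-j}\lambda\rho,\qquad p_j=\rho^2u_j^{-2(q+1)/(q+2)},$$
$$b_j=\frac{u_j\sqrt{p_j}}{K\sqrt{C_0}},\qquad n_j=\lceil2s\rho^2zb_j^{-q-2}\rceil.$$

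---

**Algorithm 2** Localized Huber Bandit

Input: $s,\delta,\kappa,\gamma,\alpha,T$. If $u_0>1$, play arbitrarily. Otherwise, until the horizon is reached:

1. Use forced samples and Lemma A.4 to compute $s$-sparse estimates $\widetilde\beta_a$ of accuracy $\rho$. Let $\mathcal D_1(x)$ contain the arms for which $x^{\mathrm T}\widetilde\beta_a$ is within $2u_0$ of the largest such value.
2. For $j=1,2,\dots$, while $p_j\le1/2$:
   - Play uniformly from $\mathcal D_j(X_t)$ until $n_j$ contexts have fallen in $\Omega_j=\{x:|\mathcal D_j(x)|\ge2\}$.
   - For each $a$, apply Proposition 2.2 to these $n_j$ rounds, with $w_0=\widetilde\beta_a$ and $b=b_j$. Replace $(X_t,Y_t)$ by $(0,0)$ when $a_t\ne a$.
   - Let $\mathcal D_{j+1}(x)$ contain the arms of $\mathcal D_j(x)$ whose new prediction is within $2u_j$ of the largest in $\mathcal D_j(x)$.
3. Play from the last candidate set.

---

## 3 Regret Analysis

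Define
$$\Phi_s(g)=\min\Big\{\frac{s}{(g\sqrt\gamma)^{q}},\ \ \sqrt{s\,g^{2-q}\,TF(g)},\ \ g\,TF(g)\Big\},\qquad \Phi_s^*=\sup_{0<g\le1/16}\Phi_s(g).$$
The three terms are the costs of three ways to handle the $TF(g)$ rounds whose gap is at most $g$. One can learn the parameters to accuracy $g$ from forced samples. One can explore a fraction $p$ of those rounds, paying $pgTF(g)$ for exploration and $sg^{1-q}/p$ for prediction errors. Or one can concede all of them. Our first two theorems show that the minimax regret is the cheapest of these costs at the worst scale.

**Theorem 3.1** (Upper bound). Under Assumptions 2.1–2.3, for every $F$ and $\gamma$, Algorithm 1 satisfies $\mathbb ER_T\lesssim K\Phi_s^*$.

**Theorem 3.2** (Lower bound). Let $K=2$, let $T$ exceed an absolute constant, and let $d>s^2\sqrt T$. Fix $F$, $\gamma$ and any policy.

(i) If $F(u)/u$ is nonincreasing, some instance satisfying Assumptions 2.1–2.3 has $\mathbb ER_T\gtrsim\Phi_s^*$.

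(ii) For every $F$, some such instance has $\mathbb ER_T\gtrsim\Phi_1^*\ge\Phi_s^*/s$.

When $\delta=1$, these instances have bounded noise.

**Corollary 3.3** (Minimax exponent). Fix $\gamma$, let $F=F_\alpha$, and put
$$\theta=\max\Big\{\frac{q-1}{q+\alpha},\ \frac{q}{q+\alpha+2}\Big\}.$$
Algorithm 1 has $\mathbb ER_T\lesssim Ks(T/s)^\theta$. In the setting of Theorem 3.2, the minimax regret is $\gtrsim s(T/s)^\theta$ for $\alpha\le1$, and $\gtrsim T^\theta$ for every $\alpha$.

*Proof.* With $n=T/s$, the ratio $\Phi_s(g)/s$ is within constants of
$$\min\{g^{-q},\ (ng^{2+\alpha-q})^{1/2},\ ng^{1+\alpha}\}.$$
For $g\le n^{-1/(q+\alpha)}$ the minimum is the third term, which increases. For $g\ge n^{-1/(q+\alpha+2)}$ it is the first, which decreases. In between it is the second, which is monotone. Evaluating at the two breakpoints gives $n^\theta$. If a breakpoint exceeds $1/16$, then $n$ is bounded and $\Phi_s^*$ is of order $s$. □

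For $\alpha=\delta=1$ the rate is $s^{3/5}T^{2/5}$, and this is an effect of high dimension. For fixed $d$ and sub-Gaussian noise, optimism makes the sum of squared instantaneous regrets polylogarithmic (Abbasi-Yadkori, Pál and Szepesvári, 2011). Splitting the rounds at gap $u$ then gives regret $\widetilde O(1/u+Tu^2)$, that is, $\widetilde O(T^{1/3})$. The second entry in $\theta$ is the larger one exactly when $\delta>1/(1+\alpha)$.

The lower bound also applies to the shared-parameter model, using features $(X,0)$ and $(0,X)$. Thus the optimal-arm condition of Lee, Hwang and Oh (2025) cannot be replaced by an eigenvalue condition averaged over arms.

The proof of Theorem 3.1 uses the tail condition only for $2s$-sparse vectors, and depends polynomially on $\kappa$. For such vectors, boundedness already gives the condition with $\kappa=4\sqrt s$. So the exponent of $T$ is the same for contexts that are merely bounded and well conditioned.

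**Theorem 3.4** (Adaptation to arm optimality). If arm optimality also holds, then the same Algorithm 1 satisfies
$$\mathbb ER_T\lesssim s+\sup_{0<g\le1}gF(g)\min\{T,sg^{-q}\},$$
with constants depending also on $K,\gamma,h$. For $F=F_\alpha$, the bound is $s(T/s)^{(1-(1+\alpha)/q)_+}$.

**Theorem 3.5** (Polynomial time). Under Assumptions 2.1–2.3 with $F=F_\alpha$, Algorithm 2 runs in time polynomial in $d,K,T$ and satisfies
$$\mathbb ER_T\lesssim s(T/s)^{q/(q+\zeta)},$$
with constants depending also on $K$ and $\gamma$.

Theorem 3.5 is compatible with the $T^{2/3}$ lower bound of Hao, Lattimore and Wang (2020), whose number of arms grows with the dimension. We do not know whether the minimax exponent is attainable in polynomial time. The optimal dependence on $K$, and on $s$ when $\alpha>1$, also remains open.

## A Technical Lemmas

**Lemma A.1.** Let $\mathbb E\varepsilon=0$, $\mathbb E|\varepsilon|^{1+\delta}\le1$, $b\in(0,1]$ and $\tau=2b^{-1/\delta}$. For $\mu\in\mathbb R$, put $\mu'=\min(|\mu|,\tau/2)$. Then
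$$\operatorname{sign}(\mu)\,\mathbb E\psi_\tau(\mu+\varepsilon)\ge\mu'-b,\qquad \mathbb E\psi_\tau(\mu+\varepsilon)^2\le8\mu'^2+2\tau b.$$

*Proof.* For the first bound we may take $\mu>0$. By monotonicity,
$$\mathbb E\psi_\tau(\mu+\varepsilon)\ge\mu'-\mathbb E(\mu'+\varepsilon-\tau)_+\ge\mu'-\mathbb E|\varepsilon|\mathbb 1(|\varepsilon|>\tau/2)\ge\mu'-b.$$
For the second, use $|\psi_\tau(\mu+\varepsilon)|\le2\mu'+\min(|\varepsilon|,\tau)$ and $\mathbb E\min(|\varepsilon|,\tau)^2\le\tau^{1-\delta}\le\tau b$. □

Call a set $U$ *informative* if $\mathbb E[XX^{\mathrm T}\mathbb 1(X\in U)]\succeq\gamma I$. The whole space is informative.

**Lemma A.2.** If $U$ is informative, then for all $w\in\mathbb R^d$ and $u>0$,
$$\mathbb E\big[\mathbb 1(X\in U)\min(|X^{\mathrm T}w|,u)^2\big]\ge\tfrac\gamma2\min(\|w\|_2,u/\lambda)^2.$$

*Proof.* Shrinking $w$ decreases the left side, so assume $0<\|w\|_2\le u/\lambda$. With $v=w/\|w\|_2$, we have $\min(|X^{\mathrm T}w|,u)\ge\|w\|_2\min(|X^{\mathrm T}v|,\lambda)$. Truncation at $\lambda$ reduces the second moment by at most
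$$\int_\lambda^\infty4ye^{-y/\kappa}dy=4\kappa^2(z+1)e^{-z}\le\frac1{2T}\le\frac\gamma2.\qquad\square$$

**Lemma A.3** (Certification). Fix an arm $a$, a level $j$, an informative set $U$ and a number $A\ge0$. Suppose some rounds are *designated*, each before its context is drawn. There is a deterministic
$$n\lesssim\gamma^{-q/2}(sg_j^{-q}+A)$$
such that, outside an event of probability $e^{-z}$, arm $a$ is certified at level $j$ whenever both of the following hold:

- all forecasters of $a$ obey the bounds of Proposition 2.1;
- $n$ designated rounds have elapsed, and $a$ was pulled in all but at most $A$ of those with $X_t\in U$.

*Proof.* The first condition gives $\beta_a^\circ\in\mathcal C_a$. Let $v\in\mathcal C_a$ and $w=v-\beta_a^\circ$. For every level $i$, at most $2B_i$ past pulls of $a$ have $|X_t^{\mathrm T}w|>4g_i$. Summing over dyadic ranges gives
$$\sum_{t:\,a_t=a}\min(|X_t^{\mathrm T}w|,1)^q\le V:=\sum_{i=0}^J2B_i(8g_i)^q+T(4g_J)^q\lesssim s. \tag{A.1}$$

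Now fix any $v\in\mathcal N$ for which $\|w\|_2>g_j/(4\lambda)$. By Lemma A.2 and Jensen's inequality, the variable
$$\xi=\mathbb 1(X\in U)\min(|X^{\mathrm T}w|/g_j,1)^q\in[0,1]$$
has mean at least $\omega=(\gamma/(32\lambda^2))^{q/2}$. Take $n=\lceil8(Vg_j^{-q}+A+2sz)/\omega\rceil$.

The designated contexts, extended by independent draws if necessary, are i.i.d. By the Chernoff bound, the first $n$ values of $\xi$ sum to at least $n\omega/2>Vg_j^{-q}+A$, except with probability $e^{-2sz}$. A union bound makes this true for all such $v$, except with probability $e^{-z}$.

By the second condition and (A.1), none of these $v$ lies in $\mathcal C_a$. Hence $\mathcal C_a$ has diameter at most $g_j/(2\lambda)$. □

The next lemma uses restarting, as in Agarwal, Negahban and Wainwright (2012), and confidence amplification, as in Hsu and Sabato (2016).

**Lemma A.4.** Fix $\gamma$ and let $\rho\in[1/T,1]$. From $\lesssim s\rho^{-q}$ forced pulls of arm $a$, one can compute in polynomial time an $s$-sparse $\widetilde\beta_a$ such that $\|\widetilde\beta_a-\beta_a\|_2\le\rho$ with probability at least $1-Je^{-z}$.

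*Proof.* Suppose an $s$-sparse $w_0$ has Euclidean error at most $u\le1$. Initially $w_0=0$ and $u=1$. Apply Proposition 2.2 with $\Lambda=\sqrt{2s}\,u$ and $b=c\sqrt\gamma\,u/\lambda$. This takes $\lesssim su^{-q}$ pulls. For small $c$, Lemma A.2 and Markov's inequality give error at most $u/12$ with probability at least $3/4$.

Repeat $O(z)$ times. Except with probability $e^{-z}$, more than half of the outputs have error at most $u/12$. Select an output within $u/6$ of more than half of the outputs; its error is at most $u/4$. Keeping its $s$ largest entries in absolute value at most doubles the error. We have halved $u$, and at most $J$ such steps are needed. □

The last lemma adapts the rare-outlier construction of Bubeck, Cesa-Bianchi and Lugosi (2013).

**Lemma A.5.** For $0<A\le1/4$ there are laws $\nu_{A,\mu}$, $|\mu|\le A$, that are affine in $\mu$, have mean $\mu$ and central $(1+\delta)$-th moment at most one, and satisfy
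$$\chi^2(\nu_{A,\mu}\|\nu_{A,\mu'})\le(4A)^q(\mu-\mu')^2/A^2.$$
For $\delta=1$ they can be supported on $\{\pm1/2\}$.

*Proof.* Let $\pi=(4A)^q$. Put mass $\frac\pi2(1\pm\frac\mu{2A})$ at $\pm2A/\pi$, and the rest at zero. The raw $(1+\delta)$-th moment is $2^{-1-\delta}$, so the central moment is at most one. Each nonzero atom has mass at least $\pi/4$, which gives the divergence bound. For $\delta=1$, the laws on $\{\pm1/2\}$ have divergence $(\mu-\mu')^2/(1/4-\mu'^2)\le16(\mu-\mu')^2$. □

## B Proofs of Main Results

### B.1 Proof of Proposition 2.1

By (2.1), each update preserves the total weight. All weights are positive, so $w(\beta^\circ)\le|\mathcal N|$ at all times.

In a given round, let $\mu=X_t^{\mathrm T}\beta-f_t$ and $\phi^\circ=\phi(X_t^{\mathrm T}\beta^\circ-f_t)$. The weight of $\beta^\circ$ is multiplied by $1+Z$, where $Z=\phi^\circ\psi_\tau(\mu+\varepsilon_t)/(40\tau)$.

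If $\phi^\circ\ne0$, then $\mu$ has the sign of $\phi^\circ$ and $|\mu|\ge g/4$. Apply Lemma A.1 with $b=g/8$, so that $2b\le\mu'\le\tau/2$. Conditionally on the past and $X_t$,
$$\mathbb EZ\ge\frac{|\phi^\circ|\mu'}{80\tau},\qquad \mathbb EZ^2\le\frac{5\tau\mu'|\phi^\circ|}{1600\tau^2}.$$
Since $|Z|\le1/40$,
$$\mathbb E\frac1{1+Z}\le1-\mathbb EZ+2\mathbb EZ^2\le\exp\Big(-\frac{|\phi^\circ|\mu'}{160\tau}\Big).$$

If $|\mu|>g$, then $|\phi^\circ|=1$ and $\mu'\ge g$. Let $M$ count such rounds so far. It follows that $\exp\{gM/(160\tau)\}/w(\beta^\circ)$ is a nonnegative supermartingale starting at one. By Ville's inequality, it stays below $e^z$ with probability at least $1-e^{-z}$. On that event, $M\le(160\tau/g)(s+1)z\le B_j$. □

### B.2 Proof of Proposition 2.2

We use the standard guarantee for $p$-norm mirror descent (Shalev-Shwartz, 2012, Chapter 2). Started at $w_0$ with step size $\eta$, its efficiently computable iterates satisfy, for arbitrary vectors $v_t$,
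$$\sum_{t=1}^n\langle v_t,w_t-\beta\rangle\le\frac{C\log(2d)\|\beta-w_0\|_1^2}{\eta}+\eta\sum_{t=1}^n\|v_t\|_\infty^2.$$
Take $\tau=2b^{-1/\delta}$, $v_t=-\psi_\tau(Y_t-X_t^{\mathrm T}w_t)X_t$ and $\eta=b/(32\tau)=b^q/64$.

Put $\mu_t=X_t^{\mathrm T}(\beta-w_t)$. By Lemma A.1, the $t$-th term on the left has conditional mean at least
$$|\mu_t|(\mu_t'-b)\ge\mu_t'(\mu_t'-b)\ge(\mu_t'^2-b^2)/2.$$
The first inequality holds because $|\mu_t|=\mu_t'$ whenever $\mu_t'<b$. Also, $\|v_t\|_\infty^2$ has conditional mean at most $8\mu_t'^2+2\tau b$. Therefore
$$\frac38\sum_{t=1}^n\mathbb E\mu_t'^2\le64Cz\Lambda^2b^{-q}+nb^2\le(64C+1)nb^2.$$
Output a uniformly random iterate, and use $\tau/2\ge1$. □

### B.3 Proof of Theorem 3.1

Let $N_j$ denote the final value of the counter, and put $H_j=\min\{N_j,\sqrt{Q_jN_j}\}$. Let $E_j$ count the explorations at level $j$.

An *error at level $j$* occurs when that level is reached and active, and some arm $a\in\mathcal D_j$ that is not certified at level $j$ has $|\widehat\mu_{a,j}-X_t^{\mathrm T}\beta_a|>g_j$. Let $M_j$ count the errors at level $j$ that are not followed by exploration at that level.

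**The good event.** For adapted indicators $I_t$ with conditional means $\pi_t$, each of
$$\sum I_t\le2\sum\pi_t+z,\qquad \sum\pi_t\le2\sum I_t+2z \tag{B.1}$$
fails with probability at most $e^{-z}$. This follows from the supermartingales $\exp\{\sum I_t-(e-1)\sum\pi_t\}$ and $\exp\{(1-e^{-1})\sum\pi_t-\sum I_t\}$. We work on the event that the following all hold.

1. Every forecaster obeys Proposition 2.1.
2. For all $t$ and $a$, $|X_t^{\mathrm T}\beta_a|\le\lambda$ and $|X_t^{\mathrm T}(\widehat\beta_a-\beta_a^\circ)|\le\lambda\|\widehat\beta_a-\beta_a^\circ\|_2$.
3. At each level, (B.1) holds for the explorations, and for the explorations that pull an arm causing an error there.
4. The conclusion of Lemma A.3 holds for every $a$ and $j$, with $U=\mathbb R^d$, $A=0$, and the forced rounds of $a$ designated. Call its sample size $m_j\lesssim s(g_j\sqrt\gamma)^{-q}$.

Item 2 uses the tail condition and the independence of $X_t$ from the current $\widehat\beta_a$. The good event fails with probability $O(KTe^{-z})$. As $R_T\le2\sqrt s\,T$, failure contributes $O(1)$ to the expected regret.

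**Regret decomposition.** An arm certified at level $j$ has estimation error at most $g_j/2+g_J/4\le g_j$. Suppose a round reaches $\mathcal D_j$, $j\ge1$, with no error at an earlier level. Induction on the levels shows that
$$\mathcal D_j\text{ contains an optimal arm, and all its arms are within }8g_j\text{ of optimal.} \tag{B.2}$$

Charge each unforced round to the first level at which it explores or has an error. Its regret is at most $8g_j$ if that level is $j\ge1$, and at most $2\lambda$ if $j=0$. If there is no such level, its regret is at most $4/T$. There are at most $\sum_jg_jE_j$ forced rounds, each costing at most $2\lambda$. Hence
$$R_T\lesssim1+\sum_jg_j(E_j+M_j).$$

**Explorations and errors.** The exploration probabilities at level $j$ sum to a number in $[H_j,2H_j]$. By (B.1),
$$E_j\le4H_j+z,\qquad H_j\le2E_j+2z. \tag{B.3}$$

Next we show that $M_j\le H_j/2$. If $N_j\le Q_j$, every active round explores, so $M_j=0$. Otherwise, at each error an offending arm is pulled with conditional probability at least $K^{-1}\sqrt{Q_j/N_j}$. By item 1, this happens at most $KB_j$ times in total. So (B.1) gives
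$$M_jK^{-1}\sqrt{Q_j/N_j}\le2KB_j+2z\le3KB_j,$$
which is the claim. With $\Theta=\max_jg_jH_j$, we conclude that
$$R_T\lesssim1+\Theta,\qquad g_j\sum_{i<j}M_i\le\frac12\sum_{i<j}2^{i-j}g_iH_i\le\frac\Theta2. \tag{B.4}$$

**Two bounds on $H_j$.** After $Km_j$ forced rounds, all arms are certified at level $j$, and that level is never active again. At the start of an unforced round, exactly $\lfloor W\rfloor$ forced rounds have been played. Thus $g_jE_j\le Km_j+1$, and (B.3) gives
$$g_jH_j\le CKm_j. \tag{B.5}$$

Let $G_0=T$, and let $G_j=\#\{t:\Delta(X_t)\le8g_j\}$ for $j\ge1$. By (B.2), $N_j\le G_j+\sum_{i<j}M_i$. The map $N\mapsto\min(N,\sqrt{Q_jN})$ is nondecreasing and 1-Lipschitz, so (B.4) gives
$$g_jH_j\le g_j\min\{G_j,\sqrt{Q_jG_j}\}+\Theta/2.$$

Apply both bounds at a level attaining $\Theta$. This yields
$$\Theta\le2\sum_{j=0}^J\min\big\{CKm_j,\ g_j\sqrt{Q_jG_j},\ g_jG_j\big\}.$$
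Each summand is concave in $G_j$, and $\mathbb EG_j\le TF(8g_j)$. Its expectation is therefore $\lesssim K\Phi_s(\min\{8g_j,1/16\})$. Since $\Phi_s^*\ge1/16$, the theorem follows. □

### B.4 Proof of Theorem 3.2

We prove both parts together.

- For (i), let $r=s$ and $\ell=\sqrt{6\log T}$, and let the *base law* be uniform on $[-1,1]$.
- For (ii), let $r=\ell=1$, and let the base law be uniform on $\{\pm1\}$.

Choose $g\le1/(16\ell)$ such that $\Phi_r(g)\gtrsim\Phi_r^*$ and $TF(g)$ exceeds a large absolute constant. To do so, divide a near-maximizer of $\Phi_r$ by $\ell$. In case (i) this loses at most a factor $\ell^2$, because $F(u)/u$ is nonincreasing. If the resulting $TF(g)$ is too small, then $\Phi_r^*\lesssim1$, and $g=1/(16\ell)$ works.

Put $\Phi=\Phi_r(g)$, $m=F(g)/4$ and $L=\lceil\sqrt{Tmg^q/r}\,\rceil$. Then $L\le\sqrt T$, the ratio $Tm/L$ is large, and
$$Lrg^{1-q}\ge\Phi/2,\qquad gTm/L\ge\Phi/4. \tag{B.6}$$

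**The instances.** Reserve a coordinate $0$ and $L$ disjoint blocks of coordinates. Each block consists of $r$ groups of $r$ coordinates. This is possible because $d>Lr^2$. The context distribution is the same in all instances:

- With probability $1-m$, the context is *clear*. Coordinate $0$ equals $1$. The other coordinates are independent base variables multiplied by $2\sqrt\gamma$.
- For each $i\in[L]$, with probability $m/L$, the context has *type $i$*. Coordinate $0$ equals $g$, block $i$ holds independent base variables, and all other coordinates vanish.

The matrix $\mathbb EXX^{\mathrm T}$ is diagonal, with entries at least $\gamma$. For unit $v$ and $u\ge1$, Hoeffding's inequality gives $\mathbb P(|X^{\mathrm T}v|>u)\le2e^{-(u-1)^2/2}$. This implies the tail condition with $\kappa=4$.

Arm 1 is noiseless, and its reward is coordinate $0$. In the *null* instance, $\beta_2=0$. In an *alternative for block $i$*, $\beta_2=4gv$, where the unit vector $v$ has one entry $r^{-1/2}$ in each group of block $i$.

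When arm 2 has mean $\mu$, its reward has law $\nu_{A,\mu}$. Here $A=8g\sqrt\gamma\,\ell$ on clear contexts and $A=4g\ell$ on all others. If $|\mu|>A$, the reward equals $\mu$. Lemma A.5 gives Assumption 2.2.

We now check the margin. In case (ii), clear contexts have gap at least $3/4$. The others have gap at least $g$ and total mass $m\le F(g)$.

In case (i), the gap is $|1-Z|$ on clear contexts and $g|1-Z|$ on the others. Given the type, $Z$ is either zero or has a symmetric unimodal density. Such a density is at most one outside $[-1/2,1/2]$, so $\mathbb P(|1-Z|\le u)\le2u$. For $u\le1/16$, we have $F(u)\ge16u$ and $F(u)\ge F(g)\min(1,u/g)$. Hence
$$\mathbb P\{\Delta(X)\le u\}\le2u+m\min(1,2u/g)\le F(u).$$

**Behavior under the null.** Suppose the policy has expected regret at most $R=c\ell^{-q}\Phi$ under the null, where $c$ is a small constant. Otherwise we are done.

Under the null, pulling arm 2 costs $1$ on a clear context and $g$ on any other. So the expected number of clear pulls of arm 2 is at most $R$. For some $i$, which we now fix, the expected number of type-$i$ pulls of arm 2 is at most $R/(gL)$.

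Give round $t$ the charge $c_t=(4A)^q\le1$ if arm 2 is pulled on a clear or type-$i$ context, and $c_t=0$ otherwise. By (B.6),
$$\mathbb E_0\sum_tc_t\le R(32g\sqrt\gamma\,\ell)^q+\frac R{gL}(16g\ell)^q\le Ccr.$$
Also $R/(gL)\le4cTm/L$. For small $c$, Markov's inequality gives $\mathbb P_0(\mathcal E)\ge0.9$, where
$$\mathcal E=\Big\{\sum_tc_t\le\frac r{1000},\ \text{ and there are at most }\frac{Tm}{400L}\text{ type-}i\text{ pulls of arm 2}\Big\}.$$

**The alternative cannot be detected.** Draw $v$ uniformly among the alternatives for block $i$. Let $I_1,\dots,I_r\in[r]$ be its selected positions, which are independent and uniform. Let $\xi_t$ be the vector of base variables for block $i$, generated in every round, and put $S_t=v^{\mathrm T}\xi_t$. Include the $\xi_t$ and the policy's random seed in the history.

We make two modifications.

- Replace a pull of arm 2 by arm 1 whenever it would raise the total charge above $r/1000$. Read the first condition of $\mathcal E$ as saying that no replacement occurs. This leaves the probability of $\mathcal E$ unchanged in every instance.
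- In the reward law, replace $S_t$ by $\bar S_t=\psi_\ell(S_t)$. This changes probabilities by at most $2Te^{-\ell^2/2}\le0.01$ in case (i), and changes nothing in case (ii).

Let $\bar{\mathbb P}$ be the resulting mixture law. Let $v_t$ be the posterior mean of $v$ after $t$ rounds. We claim that
$$\bar{\mathbb E}\|v_T\|_2^2\le2/r. \tag{B.7}$$

Fix a group $k$ and condition on the positions in all other groups. Let $P_j$ be the density of the history when $I_k=j$. Changing $I_k$ changes $\bar S_t$ by at most $2/\sqrt r$. By Lemma A.5, the conditional $\chi^2$-divergence in round $t$ is then $\chi_t^2\le4c_t/r$.

Under $P_j$, the running likelihood ratio $P_j/P_{j'}$ divided by $\prod_t(1+\chi_t^2)$ is a martingale. The total charge is at most $r/1000$, so $\int P_j^2/P_{j'}\le e^{0.004}\le2$. By the arithmetic–harmonic mean inequality, the expected sum of squared posterior probabilities of $I_k$ is
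$$\frac1r\int\frac{\sum_jP_j^2}{\sum_jP_j}\le\frac1{r^3}\sum_{j,j'}\int\frac{P_j^2}{P_{j'}}\le\frac2r.$$
By Jensen's inequality, removing the conditioning on the other groups can only decrease this expectation. Averaging over $k$ proves (B.7).

Since $\nu_{A,\mu}$ is affine in $\mu$, the conditional reward law under $\bar{\mathbb P}$ belongs to the same family. The chain rule and Lemma A.5 give
$$\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_0)\le\ell^{-2}\sum_t\bar{\mathbb E}\Big[c_t\,\bar{\mathbb E}(\bar S_t\mid\text{past},X_t,\xi_t)^2\Big].$$

Without clipping, the inner expectation would be $v_{t-1}^{\mathrm T}\xi_t$. The vector $\xi_t$ is independent of $(v,v_{t-1})$. For any unit $w$, Hoeffding's inequality gives
$$\mathbb E\big[(w^{\mathrm T}\xi_t)^2\mathbb 1(|w^{\mathrm T}\xi_t|>\ell)\big]\le2(\ell^2+2)T^{-3}$$
in case (i), and the left side is zero in case (ii). Use this once for the clipping error, and once for the event $|v_{t-1}^{\mathrm T}\xi_t|>\ell\|v_{t-1}\|_2$. For large $T$,
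$$\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_0)\le2\sum_t\bar{\mathbb E}\big[c_t\|v_{t-1}\|_2^2\big]+O(T^{-2})\le2\bar{\mathbb E}\Big[\|v_T\|_2^2\sum_tc_t\Big]+O(T^{-2})\le0.005.$$
The middle step is Jensen's inequality: $c_t$ is determined before reward $t$ is seen, when the conditional mean of $v_T$ is still $v_{t-1}$. The last step uses (B.7).

By Pinsker's inequality, the total variation distance is at most $0.05$. Undoing the modifications, some alternative gives $\mathcal E$ probability at least $0.8$.

**Regret under that alternative.** The variable $S_t$ is symmetric, with $\mathbb ES_t^2\ge1/3$ and $\mathbb ES_t^4\le3(\mathbb ES_t^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(S_t\ge1/2)\ge1/96$.

As $Tm/L$ is large, with probability at least $0.9$ there are at least $Tm/(200L)$ type-$i$ rounds with $S_t\ge1/2$. In each of them arm 2 leads by at least $g$. On $\mathcal E$, the policy misses at least $Tm/(400L)$ of them. By (B.6),
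$$\mathbb ER_T\ge0.7\cdot\frac{gTm}{400L}\ge\frac\Phi{2400}.\qquad\square$$

### B.5 Proof of Theorem 3.4

Work on the good event of Section B.3. Call level $j$ *coarse* if $8g_j\ge h$, and *fine* otherwise. If no level $j\le J$ is fine, then $T\le8/h$ and the claim is immediate.

By (B.5), $H_j\lesssim s$ at coarse levels. Hence there is a deterministic $A\lesssim s$ such that at most $A$ unforced rounds explore or have an error at a coarse level. Call these rounds *exceptional*.

In every other unforced round, (B.2) applies at the first fine level. The candidate set then contains no arm that always trails by more than $h$, and it equals $\{a\}$ if $X_t\in U_a$.

For each arm with $U_a$ informative, apply Lemma A.3 with this $A$, with $U=U_a$, and with the unforced rounds designated. The added failure probability is again negligible. At least half of any initial segment of rounds is unforced. So all these arms are certified at level $j$ by a deterministic time $t_j\lesssim sg_j^{-q}$.

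After time $t_j$, a fine level $j$ can be active only in exceptional rounds. Thus
$$N_j\le G_j'+A+\sum_{i<j}M_i,\qquad G_j'=\#\{t\le\min(T,t_j):\Delta(X_t)\le8g_j\}.$$
Since $H_j\le N_j$, (B.4) gives $R_T\lesssim s+\sum_{j\text{ fine}}g_jG_j'$. Finally, $\mathbb EG_j'\le\min(T,t_j)F(8g_j)$. □

### B.6 Proof of Theorem 3.5

The claimed bound equals both $s\rho^{-q}$ and $T\rho^\zeta$. If $u_0>1$, it is $\gtrsim T$, and every policy satisfies it by the tail condition. So assume $u_0\le1$.

By Lemma A.4, step 1 costs $\lesssim s\rho^{-q}$. For a fresh context, the initial predictions are all within $u_0$ of the true means, except with probability $O(KJe^{-z})$. These failures contribute $\lesssim1$ below, and we omit them. When step 1 succeeds, $\|\widetilde\beta_a-\beta_a\|_1\le\sqrt{2s}\,\rho$.

Continue the experiment beyond $T$ to define all stages, stopping if some $\Omega_j$ has probability zero. Say that $x$ is *bad at stage $j$* if $x\in\Omega_j$ and some arm of $\mathcal D_j(x)$ has stage-$j$ prediction error above $u_j$. Let $y_j$ be the probability that a fresh context is bad at stage $j$, averaged over the data.

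Each arm of $\mathcal D_j(x)$ is pulled with probability at least $1/K$. Proposition 2.2, Markov's inequality and a union bound over arms give
$$y_j\le\frac{K^2C_0b_j^2}{u_j^2}\,\mathbb P(X\in\Omega_j)=p_j\,\mathbb P(X\in\Omega_j).$$

If $x$ is not bad at an earlier stage, then $\mathcal D_j(x)$ contains an optimal arm, and all its arms are within $8u_j$ of optimal. Therefore
$$y_j\le p_j\Big\{F_\alpha(8u_j)+\sum_{i<j}y_i\Big\}.$$
Since $p_j\le1/2$ and $u_j$ halves at each stage,
$$\max_ju_jy_j\le2\max_ju_jp_jF_\alpha(8u_j)\lesssim\max_j\rho^2u_j^{\alpha-q/(q+2)}.$$
All stages satisfy $\rho^{(q+2)/(q+1)}\le u_j\le\lambda\rho$. Evaluating at these endpoints and using (1.1), the right side is $\lesssim\rho^\zeta$.

There are $O(z)$ stages, and the remaining regret has three sources.

- A context that is first bad at a completed stage $i$ costs at most $8u_i$. These contexts contribute at most $8T\sum_iu_iy_i\lesssim T\rho^\zeta$.
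- During stage $j$, any other context incurs regret only if it lies in $\Omega_j$. These contribute at most $8u_jn_j\lesssim s\rho^{-q}$ per stage.
- In step 3, let $j$ be the first index $j\ge1$ with $p_j>1/2$, so that $u_j\lesssim\rho^{(q+2)/(q+1)}$. Contexts that are never bad contribute at most $8Tu_jF_\alpha(8u_j)\lesssim T\rho^\zeta$.

This proves the regret bound. The computation consists of mirror descent updates, sorting and inner products on at most $T$ observations, so it takes polynomial time. □
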